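# On the Depth Needed to Distill a Diffusion Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare diffusion models with one-step generators by the depth of the ReLU networks they need. For every $\alpha>0$, we construct conditional distributions on $\mathbb R^d$ whose denoisers have polynomial width and depth $O(\log^2 d)$ at every noise level, while every generator of polynomial width needs depth $d^{1/2-\alpha}$. The bound uses no complexity assumption. It holds whichever map from noise to data the generator computes, and even if a constant error per coordinate is allowed. The exponent $1/2$ is optimal. The proof shows that a diffusion process with shallow, accurate denoisers can carry out nearly $\sqrt d$ sequential steps of a computation within a constant range of noise levels.

## 1 Introduction

A diffusion model produces a sample by calling a denoising network many times. Distillation replaces this teacher by a student that is called once, or a few times. There are two families of methods: 1. trajectory matching, which fits the map from noise to data defined by the teacher's ODE (Salimans and Ho, 2022; Song et al., 2023), and 2. distribution matching, which accepts any map with the right output law (Yin et al., 2024).

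Both families need the student to be expressive enough. Guarantees for consistency models assume this (Lyu et al., 2023; Li et al., 2024), and leave open whether it follows from the existence of a good teacher. If the denoisers of a distribution are shallow networks, can a shallow network generate the distribution?

The answer is no. Distillation in dimension $d$ can increase the depth by a factor of nearly $\sqrt d$, *for every choice of the student's map*, and this is the worst that can happen.

The difficulty is that a denoiser cannot be programmed freely. It is a posterior mean, so it averages over all futures of the sampling process, and it must recover the past from one noisy vector. Steps can be ordered by placing them at geometrically separated scales, but their number is then logarithmic in the range of noise levels. Our data have a single scale: each sample is a vertex of a cube of constant side plus standard Gaussian noise.

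The results are as follows.

1. Any randomized program with $d^{1/2-\alpha}$ simple steps can be embedded in a diffusion model with denoisers of depth $O(\log^2d)$ (Section 4.1).
2. For a model with one scalar prompt, every generator needs depth nearly $\sqrt d$ or superpolynomial width (Section 4.2).
3. A factor $\tilde O(\sqrt d)$ in depth always suffices (Section 4.3).
4. For Boolean prompts, shallow distillation is always possible if and only if $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$. Without prompts, the lower bound holds relative to a random oracle (Section 4.4).

## 2 Related Work

**Prior theory.** To our knowledge, no earlier result separates the depth of accurate denoisers from that of all generators. The closest work is of four kinds.

- **Approximating the flow map.** Gao et al. (2026) approximate flow maps by deep compositions and give a stability criterion for one-step distillation. Yakovlev (2026) proves approximation bounds that are exponential in the inverse smoothing variance. These results concern the particular map defined by the ODE.
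- **Lower bounds for generators.** Salmona et al. (2022) bound the Lipschitz constant needed to generate separated modes. Bailey and Telgarsky (2018) bound the size of generators with low-dimensional seeds. We restrict neither the weights nor the seed.
- **Parallel sampling.** Anari et al. (2025) sample with $\tilde O(\sqrt d)$ rounds of calls to a denoiser. Theorem 4.4 is a version of their bound for networks. Anari, Gao and Rubinstein (2024) prove a round lower bound for oracles that return conditional marginals. Such black-box lower bounds do not apply to a student, whose weights may depend on the entire distribution.
- **Serial computation.** Liu (2025) argues that diffusion with exact, constant-depth scores is limited to parallel computation, because it converges in few steps. Theorem 4.2 shows that no such limitation holds for scores of polylogarithmic depth when the dimension grows.

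**Related techniques.** Dong, Luo and Ma (2019) used the $H$-th binary digit of a real state to separate simple dynamics from complex optimal policies. Theorem 4.3 uses that device, with the counting of linear pieces from Telgarsky (2016). Our constraints are wiretap codes (Wyner, 1975), analyzed by random hashing (Slepian and Wolf, 1973; Impagliazzo, Levin and Luby, 1989). The recursive transform is of the type introduced by Arıkan (2009), with large random kernels as in Guruswami, Riazanov and Ye (2020). Mei (2024) implements denoising recursions on trees by ReLU networks.

## 3 Preliminaries

**Diffusion models.** A *model* is a family of laws $\nu_c$ on $[-R,R]^d$, indexed by prompts $c$, where $R$ is a constant. Its data law is $\mu_c=\nu_c*N(0,I)$. For $X\sim\nu_c$ and an independent Brownian motion $B$, let
$$z_t=tX+B_t,\qquad m_{c,t}(z)=\mathbb E[X\mid z_t=z],\qquad 0\le t\le1 .$$
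Thus $z_1\sim\mu_c$. This is the usual diffusion model in different coordinates (Montanari, 2023). The vector $z_t/\sqrt t$ has the law of the Ornstein–Uhlenbeck process started from $\mu_c$ at time $\frac12\ln(1/t)$, and its score is $\sqrt t\,m_{c,t}(\sqrt t\,y)-y$.

**Teachers.** A *teacher* consists of ReLU networks $\hat m_t(c,z)$ with values in $[-R,R]^d$ such that
$$\mathbb E\|\hat m_t(c,z_t)-m_{c,t}(z_t)\|^2\le d^{-3}\quad\text{for all }c,t.$$
Its sampler starts from $\hat z_0=0$ and takes $T=d^2$ steps
$$\hat z_{i+1}=\hat z_i+T^{-1}\hat m_{i/T}(c,\hat z_i)+T^{-1/2}g_i,\qquad g_i\sim N(0,I).\tag{1}$$
The drift of $z_t$ in its own filtration is the bounded martingale $m_{c,t}(z_t)$. By Girsanov's theorem, the KL divergence of $(z_{i/T})_i$ from $(\hat z_i)_i$ is at most $R^2d/T+d^{-3}$. So the two paths are within $o(1)$ in total variation (TV).

**Generators.** A *generator* is a ReLU network $G(c,\xi)$ with arbitrary real weights. The seed $\xi$ may have any dimension and any law that does not depend on $c$. We write $G_c$ for the output law. On a line, a network with $L$ hidden layers of width $W$ has at most $(W+1)^L$ affine pieces.

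**Notation.** $\operatorname{Ent}$ is Shannon entropy, $\log$ has base two, and $\mathcal W_1$ is the Wasserstein distance. Implicit constants and degrees of polynomials may depend on a fixed $\alpha\in(0,1/2)$. The dimension $d$ is always sufficiently large.

## 4 Depth of Denoisers and Generators

We first show that diffusion models can run programs, and then choose programs that shallow generators cannot imitate. Complete proofs are in Appendix A.

### 4.1 A construction of diffusion models that run programs

**Definition 4.1.** A *program* of length $H$ produces bits $s_1,\dots,s_H$ in order. Each step is either a fresh fair coin or a *rule* $s_i=A_i(c,s_1,\dots,s_{i-1})$.

**Theorem 4.2.** *There is an absolute constant $R$ such that, for every program of length $H\le d^{1/2-\alpha}$, there are a model supported on $\{\pm R\}^d$ and a map $s:\{\pm R\}^d\to\{0,1\}^H$ with the following properties.*

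*(a) The model has a teacher of depth $O(\log^2d)$ and polynomial width. Each of its networks contains at most one extra gate, which evaluates a rule. Its weights are rationals with polynomially many bits.*

*(b) For $X\sim\nu_c$, the string $s(X)$ has the law of the program's output on $c$. A ReLU network $\mathrm{Dec}$, with the same size bounds and independent of the program's steps, satisfies $\mathrm{Dec}(z_1)=s(X)$ with probability $1-o(1)$, uniformly in $c$.*

*(c) There are sets $\mathcal K_0,\mathcal K_1\subseteq\{\pm R\}^d$ at distance at least $16\sqrt d$ such that $X\in\mathcal K_{s_H(X)}$. Each is a Cartesian product of sets involving $O(\log d)$ coordinates.*

*Proof sketch.* The vector $X$ is a random word subject to a sequence of parity constraints. Each constraint has its own time interval. Before that interval it is statistically invisible. Afterwards it allows a further part of $X$ to be decoded. The bits of the program are right-hand sides of constraints. At any time, therefore, the denoiser only has to read the earlier bits and evaluate one rule.

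To fit in many intervals, apply a random invertible linear map to $\ell$ noisy bits, where $\ell$ is a large constant. About $\sqrt\ell$ of the resulting bits lose entropy $\sqrt\ell$ times faster than the original ones. We give each of them a separate subinterval and recurse. After $n$ levels, $\ell^n$ coordinates support almost $\ell^{n/2}$ intervals.

Decoding all past constraints in order would take too much depth. So we close each subtree with a constraint that lets the whole subtree be decoded in two steps. ∎

### 4.2 The depth of generators

Given a number and its first $i-1$ binary digits, one threshold finds the next digit. A generator receives only the number.

**Theorem 4.3.** *There is a model on $\{\pm R\}^d$, with a finite set of scalar prompts, that has a teacher of depth $O(\log^2d)$ and polynomial width and satisfies the following. Every generator of depth $L$ and width $W$ with $L\log(W+1)\le d^{1/2-\alpha}$ has*
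$$\mathbb E_c\,\mathrm{TV}(G_c,\mu_c)\ge1-o(1)\qquad\text{and}\qquad \mathbb E_c\,\mathcal W_1(G_c,\mu_c)\ge\sqrt d,$$
*where $c$ is a uniformly random prompt.*

Samples have norm $O(\sqrt d)$, so the second bound is a constant relative error. The first bound also holds with $\mu_c$ replaced by the output law of the teacher's sampler (1).

A student that is called $k$ times, possibly with fresh noise, unrolls into a generator of $k$ times its depth. Few-step students of polynomial width and polylogarithmic depth therefore need nearly $\sqrt d$ calls.

### 4.3 A matching upper bound

**Theorem 4.4.** *Suppose a model has a teacher of depth $L$, and its width and prompt dimension are polynomial in $d$. Then some generator of polynomial width and depth $O(\sqrt d\,(L+\log d)\log d)$ has $\mathrm{TV}(G_c,\mu_c)=o(1)$ for all $c$.*

Together, Theorems 4.3 and 4.4 show that the worst-case cost of distillation in depth has exponent exactly $1/2$.

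### 4.4 Boolean prompts and models without prompts

In Theorem 4.3 the prompt has many significant digits, and the rules use exponentially large weights. The next result shows that a lower bound for Boolean prompts is equivalent to a standard complexity conjecture.

**Theorem 4.5.** *Consider sequences of models with prompts in $\{0,1\}^k$, $0\le k\le d$, and teachers of polynomial width and polylogarithmic depth. Require all weights to be rationals with polynomially many bits, and seeds to be polynomially many fair bits. The following are equivalent.*

*(i) Every such sequence has generators of polynomial width and polylogarithmic depth with $\max_c\mathcal W_1(G_c,\mu_c)=o(\sqrt d)$.*

*(ii) $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$.*

The case $k=0$ is included. So a Wasserstein lower bound like Theorem 4.3 without prompts would separate these classes. For that case we prove a TV bound relative to a random function.

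**Theorem 4.6.** *Let $\lambda=10\lfloor d^{\alpha/3}\rfloor$ and $D=\lfloor d^{1/2-\alpha}\rfloor$, and let $\mathcal O:\{0,1\}^\lambda\times[D+2]\times\{0,1\}^\lambda\to\{0,1\}^\lambda$ be uniformly random. There is a model without prompts whose teacher has depth $O(\log^2d)$, polynomial width and at most one $\mathcal O$-gate per network, such that the following holds.*

*Fix any randomized algorithm that receives $2^{\lambda/10}$ bits of advice and makes at most $2^{\lambda/10}$ queries to $\mathcal O$ in $D$ rounds. With probability $1-o(1)$ over $\mathcal O$, its output is at TV distance $1-o(1)$ from the data law for every advice string.*

The advice can be the description of a generator with $D$ layers of $\mathcal O$-gates.

## 5 Discussion and Conclusion

Shallow denoisers do not imply a shallow generator, and changing the distillation objective cannot remove the gap. Three questions remain.

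1. Can the denoisers have constant depth while the gap stays polynomial?
2. Can the random oracle in Theorem 4.6 be replaced by a standard cryptographic assumption?
3. Our distributions are designed for the purpose. Which properties of natural data rule out long chains of sharp transitions in the posterior?

## A Omitted Proofs in Section 4

### A.1 Proof of Theorem 4.2

Identify a binary word $x$ with $X=R(-1)^x$. Linear forms and matrices are over $\mathbb F_2$.

A *source* consists of a uniform word $x$, a linear form $S$ in $x$, and a list $P$ of further forms, all linearly independent. Its observation is $E_t=(P,z_t)$ and its entropy is $h(t)=\operatorname{Ent}(S\mid E_t)$. This function is continuous. It is nonincreasing, because $z_t$ can be simulated from any later $z_{t'}$.

Let $\theta=\alpha/4$, let $\ell$ be a sufficiently large constant, and put
$$q=\lfloor\ell^{1/2-2\theta}\rfloor,\qquad\delta=\ell^{\theta-1}.$$
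An interval is *admissible* for a source if $h$ stays in $[1/4,3/4]$ on it and falls by at least $(2q+1)\delta$. Boldface denotes a tuple of independent copies. The next two lemmas are proved in Section A.2. The first turns one admissible interval into $q$ of them.

**Lemma A.1.** *Given a source and an admissible interval, there are times $t_0<\dots<t_{2q+1}$ in the interval, an invertible $\ell\times\ell$ matrix $K$ and an index $k$ such that $U=K\mathbf S$ satisfies:*

*(a) $\operatorname{Ent}(U_{\le k}\mid\mathbf E_{t_0})\ge\operatorname{Ent}(U_{\le k}\mid\mathbf E_{t_1})+\delta$;*

*(b) for $1\le i\le q$, the interval $[t_i,t_{i+1}]$ is admissible for the source $U_{k+i}$ with observation $(U_{<k+i},\mathbf E_t)$;*

*(c) $\operatorname{Ent}(U\mid U_{\le k+q},\mathbf E_{t_{q+1}})\ge\operatorname{Ent}(U\mid U_{\le k},\mathbf E_{t_{2q+1}})+\delta$.*

The second turns an entropy gap into a constraint that is first hidden and later sufficient for decoding.

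**Lemma A.2.** *There is $\gamma=\gamma(\ell,\delta)>0$ such that the following holds for large $N$. Let $Z$ consist of at most $\ell$ bits, and suppose that $h=\operatorname{Ent}(Z\mid E)$ and $h'=\operatorname{Ent}(Z\mid E')$ satisfy $h\ge h'+\delta$. Take $N$ independent copies. Then some matrix $M$ with $\lfloor N(h+h')/2\rfloor+1$ rows satisfies:*

*(a) $(M\mathbf Z,\mathbf E)$ is within $2^{-\gamma N}$ in TV of an independent uniform vector paired with $\mathbf E$;*

*(b) $\operatorname{Ent}(\mathbf Z\mid M^-\mathbf Z,\mathbf E')\le2^{-\gamma N}$, where $M^-$ is $M$ without its last row.*

**Step 1: parameters.** Let $h_*$ be the entropy of a uniform sign $\sigma$ given $2\sigma+N(0,1)$. It is positive, and Fano's inequality gives $h_*<1/4$. Fix $\beta\in(0,1/2)$ whose binary entropy is below $h_*/2$. Put $R=\lceil12/\sqrt\beta\rceil$ and $t_*=4/R^2$. A single coordinate then has entropy $h_*$ at time $t_*$.

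Choose $N=\Theta(\log d)$ with $2^{-\gamma N}\le d^{-20}$, and let $n$ be maximal with $N\ell^n\le d/4$. Then
$$q^n\ge\ell^{n(1/2-3\theta)}\ge d^{1/2-\alpha}.$$
Pad the program to length $q^n$ by copying its last bit.

**Step 2: the tree.** In this step and the next, $x$ is uniform on $\mathbb F_2^d$. Index the first $N\ell^n$ coordinates, called *tree coordinates*, by $[\ell]^n\times[N]$. A *block* of level $r$ is obtained by varying the first $r$ indices and fixing the rest.

We build a $q$-ary tree of height $n$. A node $v$ at level $r$ has a source $(S_v,P_v)$ on each block of level $r$, defined by the same formulas in every block. It also has an admissible interval $I_v$.

At the root, $S_v$ is a single coordinate, $P_v$ is empty, and $I_v\subset(0,t_*)$ is the interval on which the entropy falls from $3/4$ to $1/4$. At an internal node, apply Lemma A.1 to the $\ell$ copies of its source inside each block of the next level. This defines $K$, $k$, the times $t_i$ and a vector $U_v$ in each such block. Part (b) defines the $q$ children and their intervals.

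**Step 3: the stages.** Traverse the tree depth first. An internal node has an *opening* stage before its children and a *closing* stage after them. A leaf has one stage. In each block, a stage has the following data.

| Stage | $Z$ | $P$ | start | $P'$ | end |
|---|---|---|---|---|---|
| opening $v$ | $(U_v)_{\le k}$ | $P_v$ | $t_0$ | $P_v$ | $t_1$ |
| leaf $v$ | $S_v$ | $P_v$ | $\min I_v$ | $P_v$ | $\max I_v$ |
| closing $v$ | $U_v$ | $P_v,(U_v)_{\le k+q}$ | $t_{q+1}$ | $P_v,(U_v)_{\le k}$ | $t_{2q+1}$ |

In every row,
$$\operatorname{Ent}(Z\mid P,z_{\rm start})\ge\operatorname{Ent}(Z\mid P',z_{\rm end})+\delta.$$
The $N$ blocks that differ only in their last index form a *group*. Lemma A.2 supplies a matrix $M$, which we use in all groups of the stage.

Add a final *output* stage, starting at $t_*$. Split the remaining coordinates into groups of $N$, leaving fewer than $N$ unused. Here $Z$ is one coordinate and $P$ consists of all tree coordinates. Apply Lemma A.2 with $h=h_*$ and $E'=Z$. The resulting $M$ has at least $Nh_*/2$ rows. By the choice of $\beta$, some vector $w$ is not the image under $M$ of any word of weight at most $\beta N$.

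Number the stages $1,\dots,J$, where $J\le d$, and let $a_j$ be the start of stage $j$. Each tree stage ends by the time the next stage starts. Write $P_j$ and $Y_j$ for the values of $P$ and $M\mathbf Z$ over all groups of stage $j$. We record three facts.

*(F1) Every form used before stage $j$ is a linear function of $P_j$.* Indeed, $P_j$ contains the vectors $(U_u)_{\le k}$ of the nodes $u$ already opened and not yet closed, and the bits $S_v$ of their finished children. All forms $Z$ in the subtree of $v$ are functions of the bits $S_v$. For the output stage the claim is immediate.

*(F2) $(Y_j,P_j,z_{a_j})$ is within $d^{-19}$ in TV of the same triple with $Y_j$ replaced by an independent uniform vector.* This follows from Lemma A.2(a), since there are at most $d$ groups and they are independent. In particular, $Y_j$ is exactly uniform given $P_j$. Otherwise it would lie in a proper affine subspace, and the distance would be at least $1/2$.

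*(F3) For every $x_0$, the map $(x,z)\mapsto(x+x_0,(-1)^{x_0}z)$ preserves the joint law and shifts each linear form by a constant.*

**Step 4: the model.** Impose the following constraints in every group.

- At an opening or closing stage, require $M\mathbf Z=0$.
- At the $i$-th leaf, which has one group, require $M^-\mathbf Z=0$. Define $s_i(x)$ as the last entry of $M\mathbf Z$. If step $i$ is a rule, also require $s_i(x)=A_i(c,s_{<i}(x))$.
- At the output stage, require $M\mathbf Z=s_H(x)\,w$.

Let $\nu^j$ be uniform on the words satisfying the constraints of the first $j$ stages, and put $\nu_c=\nu^J$.

By (F1), the earlier constraints and the right-hand side of constraint $j$ depend only on $P_j$ and $c$. By (F2), constraint $j$ keeps the same fraction of words for every value of $P_j$. So $P_j$ has the same law under $\nu^{j-1}$ and $\nu^j$, and each coin bit is uniform given the earlier bits. Hence $s(X)$ has the law of the program's output.

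Let $\mathcal K_b$ be the set of words with $M\mathbf Z=bw$ in every output group. These groups cover at least $d/2$ coordinates. So $\mathcal K_0$ and $\mathcal K_1$ are at distance at least $2R\sqrt{\beta d/2}\ge16\sqrt d$. This proves (c).

**Step 5: future constraints can be ignored.** For uniform $x$, consider the TV distance between the law of $z_{a_j}$ given $(P_j,Y_j)=(p,y)$ and its law given $P_j=p$. By (F3) this does not depend on $(p,y)$, and by (F2) its average is at most $d^{-19}$. Mixing over $p$, and over the coin if there is one, shows that the laws of $z_{a_j}$ under $\nu^j$ and $\nu^{j-1}$ are within $d^{-19}$. The same then holds at all earlier times.

Put $a_0=0$ and $a_{J+1}=1$, and fix $t\in[a_j,a_{j+1}]$. Summing over later stages, the laws of $z_{a_{j+1}}$ under $\nu_c$ and $\nu^j$ are within $d^{-18}$, and so are those of $z_t$. Let $m^j_t$ be the denoiser of $\nu^j$. Since $a_1$ is a positive constant, Lemma B.2 gives
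$$\mathbb E_{\nu_c}\|m_{c,t}-m^j_t\|^2=O(d^{-8}).$$

It therefore suffices to find a network with values in $[-R,R]^d$ that approximates $m_t^j$ under $\nu^j$ with mean squared error $O(d^{-4})$. Let
$$m^\circ=\mathbb E_{\nu^j}[X\mid z_t,P_j].$$
Since $m^j_t=\mathbb E[m^\circ\mid z_t]$, Jensen's inequality shows that it is enough to approximate $m^\circ$ by a function of $z_t$.

**Step 6: the past can be decoded in few steps.** Consider a group of a stage that has ended by time $t$. Form the posterior of $\mathbf Z$ given $(P',M^-\mathbf Z,z_t)$, computed for uniform $x$. By Lemma A.2(b) and Markov's inequality, it gives the true value weight at least $0.9$, except with probability $7d^{-20}$. By (F3), this failure probability is the same for every fixed $x$. Under $\nu^j$ we know that $M^-\mathbf Z=0$. So one *decoding step*, applied to all groups in parallel, recovers $Z$ from $P'$ and $z_t$.

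Given $P_v$, a finished node $v$ is decoded in at most two steps. A leaf takes one. For an internal node, the opening stage gives $(U_v)_{\le k}$, and the closing stage then gives $U_v$ and hence $S_v$. The descendants of $v$ are not visited.

To recover $P_j$, walk down from the root. At each node that was opened before stage $j$ and is not yet closed, decode the opening stage and then the finished children in order. For the output stage, decode the finished root. This takes at most $n(2q+1)=O(\log d)$ steps and fails with probability $O(d^{-18})$.

The earlier program bits are parities of $P_j$. One rule gate then gives the right-hand side of constraint $j$.

**Step 7: the networks.** Clip the coordinates of $z_t$ to $[-d,d]$. This changes them with probability $e^{-\Omega(d^2)}$. All numbers below are then polynomially bounded.

As $\|X\|$ is constant, the likelihood of a word is proportional to $e^{\langle z,X\rangle}$. Given the decoded value of $P_v$, let $F_v(e,b)$ be the natural logarithm of the sum of $e^{\langle z,X\rangle}$ over the words on block $e$ with that value of $P_v$ and with $S_v=b$.

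At the root, $F_v(e,b)=(-1)^bRz_e$. On a block of the next level, made of $e_1,\dots,e_\ell$, the value $U_v=u$ has log-weight
$$\sum_{i=1}^\ell F_v\big(e_i,(K^{-1}u)_i\big).$$
The values of $F$ at a child, and the log-weights of the values of $Z$, are log-sum-exps of at most $2^\ell$ such terms. The recursion along a path therefore has depth $O(n)$. Log-sum-exp is 1-Lipschitz in the maximum norm, so errors are amplified by at most a polynomial factor.

A group has at most $2^{\ell N}=\mathrm{poly}(d)$ candidate values of $\mathbf Z$, and their log-weights are sums over its $N$ blocks. Whenever the range of a sum depends on decoded bits, it depends on at most $\ell$ of them for a block, or $\ell N+1$ for a group. We compute every version and select the right one.

A ramp that rises from $0$ at $-2$ to $1$ at $-1$, applied to the approximate log-posteriors, identifies a candidate of weight at least $0.9$ exactly. By Lemma B.3, a decoding step thus has depth $O(\log d)$ and polynomial width. Decoding the root at $t=1$ and taking parities gives $\mathrm{Dec}$, which completes (b).

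Finally, $m^\circ$ is the gradient in $z$ of $\ln\sum e^{\langle z,X\rangle}$, where the sum is over words that have the decoded value of $P_j$ and satisfy constraint $j$. (For $j=0$ it is over all words.) This sum factors over the groups and the remaining coordinates, so its logarithm is computed in the same way, to accuracy $d^{-8}$. Its second derivatives are at most $R^2$. Finite differences with step $d^{-4}$, keeping $P_j$ fixed, give each coordinate of $m^\circ$ to within $O(d^{-4})$.

Clip the result to $[-R,R]^d$. The mean squared error is $O(d^{-7})$ and the total depth is $O(\log^2d)$. This proves (a). ∎

### A.2 Proofs of Lemmas A.1 and A.2

*Proof of Lemma A.1.* Let $t_0$ be the left endpoint. Choose $t_j$ with $h(t_j)=h(t_0)-j\delta$, and put $k=\lfloor\ell h(t_0)\rfloor$. Write
$$h_{ij}=\operatorname{Ent}(U_i\mid U_{<i},\mathbf E_{t_j}),\qquad \iota_j=-\log \Pr(\mathbf S\mid\mathbf E_{t_j}).$$
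We first show that $h_{ij}$ is close to $\Pr(\iota_j>i)$ for a suitable $K$.

Choose $K$ uniformly among invertible matrices. Its first $i$ rows annihilate a given nonzero vector with probability at most $2^{-i}$. Put $\Delta=4\log\ell$, fix $(i,j)$, and abbreviate $\mathbf E=\mathbf E_{t_j}$.

For a lower bound, let $A=\{\iota_j\ge i+\Delta\}$. Conditioning and the chain rule give
$$h_{ij}\ge\Pr(A)-\varepsilon_{ij},\qquad\varepsilon_{ij}=\Pr(A)\big(i-\operatorname{Ent}(U_{\le i}\mid\mathbf E,A)\big)\ge0.$$
Given $\mathbf E$ and $A$, every value of $\mathbf S$ has probability at most $2^{-i-\Delta}/\Pr(A\mid\mathbf E)$. Lemma B.1, applied conditionally on $A$, yields $\mathbb E_K\varepsilon_{ij}\le2^{1-\Delta}$.

For an upper bound, list the values of $\mathbf S$ with posterior probability at least $2^{\Delta-i}$. Let $\varepsilon'_{ij}$ be the probability that an incorrect listed value is consistent with $U_{<i}$. The list has at most $2^{i-\Delta}$ members, so $\mathbb E_K\varepsilon'_{ij}\le2^{1-\Delta}$.

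Predict $U_i$ as follows. If some listed value is consistent with $U_{<i}$, give its next bit probability $1-1/\ell$. Otherwise predict a fair coin. Entropy is at most the expected logarithmic loss, so
$$h_{ij}\le\Pr(\iota_j>i-\Delta)+2/\ell+\varepsilon'_{ij}\log\ell.$$
There are at most $\ell^2$ pairs $(i,j)$. Fix a matrix $K$ for which all the terms $\varepsilon_{ij},\varepsilon'_{ij}$ sum to at most $4/\ell^2$.

Now $\iota_j$ is a sum of $\ell$ i.i.d. variables with mean $h(t_j)$ and bounded third moment. Let $V_j$ be their variance, and let $\pi_j=\Pr(S=1\mid E_{t_j})$. The function
$$\pi(\log\pi+h)^2+(1-\pi)(\log(1-\pi)+h)^2$$
is continuous and strictly positive on $[0,1]\times[1/4,3/4]$. Its expectation at $(\pi_j,h(t_j))$ is $V_j$, so $V_j=\Theta(1)$. The Berry–Esseen theorem gives, with $\Phi$ the normal distribution function,
$$h_{ij}=\Phi(y_{ij})+O\Big(\frac{\log\ell}{\sqrt\ell}\Big),\qquad y_{ij}=\frac{\ell h(t_j)-i}{\sqrt{\ell V_j}}.\tag{2}$$
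Here and in the rest of this proof, implicit constants do not depend on $\ell$ or on the source.

By Pinsker's inequality, $\mathbb E(\pi_j-\pi_{j+1})^2\le\delta$. Also $V_j=\mathbb Ef(\pi_j)-h(t_j)^2$, where
$$f(\pi)=\pi\log^2\pi+(1-\pi)\log^2(1-\pi)$$
is Hölder continuous with exponent $1-\theta/2$. Hence
$$|V_j-V_{j+1}|=O(\delta^{1/2-\theta/4})=O(\ell^{3\theta/4-1/2}).$$

For $k\le i\le k+\sqrt\ell$, the numbers $y_{ij}$ are bounded, and
$$y_{ij}-y_{i,j+1}=\frac{\sqrt\ell\,\delta}{\sqrt{V_j}}+O(|V_j-V_{j+1}|)=\Omega(\ell^{\theta-1/2}).$$
By (2), these indices satisfy
$$h_{ij}-h_{i,j+1}=\Omega(\ell^{\theta-1/2}).\tag{3}$$

Every $h_{ij}$ is nonincreasing in $j$. So (a) follows from the chain rule and (3) at $i=k$.

For $k<i\le k+q$ we have $y_{ij}=O(\ell^{-\theta})$, so $h_{ij}\in[1/4,3/4]$. Since $(2q+1)\delta=O(\ell^{-1/2-\theta})$, (3) gives (b).

For (c), sum (3) over $k<i\le k+\sqrt\ell$ and $q+1\le j\le2q$. This shows that $\operatorname{Ent}(U\mid U_{\le k},\mathbf E_t)$ falls by $\Omega(q\ell^\theta)\ge q+1$ between $t_{q+1}$ and $t_{2q+1}$. Conditioning on $q$ more bits lowers an entropy by at most $q$. ∎

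*Proof of Lemma A.2.* Let $k=\lfloor N(h+h')/2\rfloor$, and let $M$ be uniformly random with $k+1$ rows. For one copy and either observation, the variable $\iota$ of Lemma B.1 is nonnegative and has $\mathbb E2^\iota\le2^\ell$. Hence
$$\mathbb E2^{\pm u(\iota-\mathbb E\iota)}\le2^{Cu^2}\qquad(0<u\le1/2)$$
for some $C=C(\ell)\ge1$.

Apply Lemma B.1 and the inequality $\log(1+y)\le2y^u/u$. Both nonnegative quantities
$$k+1-\operatorname{Ent}(M\mathbf Z\mid\mathbf E)\qquad\text{and}\qquad\operatorname{Ent}(\mathbf Z\mid M^-\mathbf Z,\mathbf E')$$
have expectation at most $(4/u)2^{N(Cu^2-u\delta/2)}$. With $u=\delta/(4C)$, some $M$ makes their sum exponentially small in $N$. This gives (b), and Pinsker's inequality gives (a). ∎

### A.3 Proof of Theorem 4.3

Let $H=\lfloor d^{1/2-\alpha/2}\rfloor$ and $c\in\{0,\dots,2^H-1\}$. The program writes the binary digits of $c$ using the rules
$$s_i=\operatorname{clip}_{[0,1]}\Big(1+c-2^{H-i}-\sum_{j<i}2^{H-j}s_j\Big).$$
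Each rule needs two ReLUs, and $s_H=c\bmod2$. Apply Theorem 4.2 with $\alpha/2$. For a fixed seed $\xi$, the map $c\mapsto G(c,\xi)$ has at most $2^{d^{1/2-\alpha}}=2^{o(H)}$ affine pieces.

*Total variation.* The composition $\mathrm{Dec}(G(\cdot,\xi))$ has at most $2^{O(\log^3d)}$ times as many pieces, which is still $2^{o(H)}$. A line contains at most two points of $\{0,1\}^H$. So the composition returns the digits of $c$ for only $2^{o(H)}$ prompts. On a sample from $\mu_c$, the decoder returns them with probability $1-o(1)$. Averaging over $\xi$ and $c$ gives the first bound.

*Wasserstein distance.* Put $e(c)=\operatorname{dist}(G(c,\xi),\mathcal K_{c\bmod2})$. For $u,u',v\in\{\pm R\}^d$, comparing coordinates gives
$$\|(u+u')/2-v\|\ge\|u-v\|/2.$$
So whenever $G(\cdot,\xi)$ is affine on $[c-1,c+1]$,
$$\tfrac12e(c-1)+e(c)+\tfrac12e(c+1)\ge8\sqrt d.$$
This holds for all but $2^{o(H)}$ prompts. Hence $\mathbb E_c\,e(c)\ge(4-o(1))\sqrt d$.

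Distance to $\mathcal K_{c\bmod2}$ is 1-Lipschitz, and its mean under $\mu_c$ is at most $\sqrt d$. Therefore $\mathbb E_c\mathcal W_1(G_c,\mu_c)\ge(3-o(1))\sqrt d$. ∎

### A.4 Proof of Theorem 4.4

We use speculative rejection sampling, as in Anari et al. (2025). Write $\hat m_i$ for the teacher's output at step $i$ of a path, and cut the path into *rounds*. A round starting at step $\tau$ draws an independent $\kappa$ uniformly from $[1,2]$ and sets $u_i=\hat m_i-\hat m_\tau$. It ends at the first $\sigma<T$ with
$$T^{-1}\sum_{i=\tau}^\sigma\|u_i\|^2\ge\kappa,$$
or at $\sigma=T$ if there is none.

*There are few rounds.* First consider the exact path $(z_{i/T})$, with true denoisers $m_i$. With probability at least $1-16/d$, we have $\|\hat m_i-m_i\|\le1/4$ for all $i<T$. For each round put $D_\tau=\max_{\tau\le i\le\sigma}\|m_i-m_\tau\|$. Then every round but the last satisfies
$$\sqrt{(\sigma-\tau)/T}\;D_\tau\ge1/2.$$
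By Cauchy–Schwarz, there are at most $1+2(\sum D_\tau^2)^{1/2}$ rounds. Doob's inequality and the orthogonality of martingale increments give $\mathbb E\sum D_\tau^2\le4R^2d$. So there are at most $\sqrt d\log d$ rounds with probability $1-o(1)$. The same holds for the sampler (1), whose path is close in TV.

*A round can be simulated in parallel.* Propose a path with the drift frozen at $\hat m_\tau$. All its states, and then all the $u_i$, can be computed at once. On the path stopped at $\sigma$, the density of (1) relative to the proposal is
$$\Lambda=\exp\sum_{\tau\le i<\sigma}\Big(T^{-1/2}\langle u_i,g_i\rangle-\frac{\|u_i\|^2}{2T}\Big).$$
The stopping rule gives $\sum_{\tau\le i<\sigma}\|u_i\|^2/T\le2$, so $\mathbb E\Lambda^2\le e^2$.

Draw $d^2$ proposals, accept each with probability $\min(1,\Lambda/d)$, and keep the first accepted one. The TV error is at most $\mathbb E(\Lambda-d)_++e^{-\Omega(d)}=O(1/d)$. Over $\sqrt d\log d$ rounds it is $o(1)$.

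*The simulation is a network.* Put all random variables in the seed. With probability $1-o(1)$ they are polynomially bounded. States are computed exactly by sums and selections. By Lemma B.3, the stopping sums and $\ln\Lambda$ can be computed to within $d^{-10}$.

There are at most $d^5$ comparisons. Each is made against an independent variable of bounded density, namely $\kappa$ or the logarithm of a uniform variable. So ramps of width $d^{-10}$ decide all of them correctly with probability $1-o(1)$. Each round has depth $O(L+\log d)$ and polynomial width. ∎

### A.5 Proof of Theorem 4.5

Assume (i), and let $f$ have Boolean circuits of polynomial size $H\ge k$. Embed the program that evaluates the circuit gate by gate, with $d=H^3$. The generator's output has expected distance at most $(1+o(1))\sqrt d$ from $\mathcal K_{f(c)}$. With probability at least $3/4$, it is therefore closer to that set than to the other.

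The generator can be evaluated in nonuniform $\mathsf{NC}$ by exact rational arithmetic. So can the squared distances to the two sets, by their product structure. Take the majority of $O(k+1)$ independent runs, and fix seeds that work for all $2^k$ prompts. This computes $f$ in $\mathsf{NC}/\mathrm{poly}$.

Assume (ii). The output of the sampler (1) is within $o(1)$ of $\mu_c$ in TV, and both laws have second moment $O(d)$. So they are within $o(\sqrt d)$ in $\mathcal W_1$. The sampler is $2^{\mathrm{poly}(d)}$-Lipschitz in its Gaussian inputs. Generating these from fair bits to polynomially many digits changes the output law by $o(1)$ in $\mathcal W_1$.

The sampler is now a Boolean circuit of polynomial size. By (ii), applied to circuit evaluation, its output bits can be computed in polylogarithmic depth and polynomial size. ReLUs implement the Boolean gates, and a linear layer assembles the output. ∎

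### A.6 Proof of Theorem 4.6

We use the standard sequentiality argument for hash chains (Cohen and Pietrzak, 2018), and remove the advice by repetition (Impagliazzo, 2011).

The program draws $y_0\in\{0,1\}^\lambda$ and writes $y_i=\mathcal O(y_0,i,y_{i-1})$ for $1\le i\le D+2$. Its length is at most $d^{1/2-\alpha/2}$, so Theorem 4.2 applies. Compose the given algorithm with $\mathrm{Dec}$, and put $Q=2^{\lambda/10}$.

Fix an advice string and run $Q$ independent copies in parallel. In one extra round, query all links of the chains they output. There are at most $2Q^2$ queries in total. In each round, announce all queries and then sample the new answers one at a time.

Call an answer a *hit* if it equals the last argument of a query announced so far. Given the past, this has probability at most $2Q^2\,2^{-\lambda}$. So the probability of at least $Q$ hits is at most
$$\big(4Q^4\,2^{-\lambda}\big)^Q=(4Q^{-6})^Q.$$

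A valid chain has $D+2$ links, announced within $D+1$ rounds. So some link $i+1$ is first announced no later than link $i$, and the answer to link $i$ is a hit. Valid chains with distinct $y_0$ give distinct hits.

For fixed $\mathcal O$, let $p(y_0)$ be the probability that one run outputs the valid chain starting at $y_0$. Put
$$\omega=\sum_{y_0}\min\big(p(y_0),2^{-\lambda}\big).$$
All $Q$ runs give valid chains with distinct starts with probability at least $(\omega-Q2^{-\lambda})_+^Q$. If $\omega\ge2/Q$, this is at least $Q^{-Q}$.

By Markov's inequality and a union bound over the $2^Q$ advice strings, the probability that some advice has $\omega\ge2/Q$ is at most $(8Q^{-5})^Q=o(1)$. The TV distance between the decoded output and a uniform valid chain is $1-\omega$. The claim follows from Theorem 4.2(b). ∎

## B Technical Lemmas

**Lemma B.1.** *Let $Z$ be a random binary word with observation $E$, and let $\iota=-\log\Pr(Z\mid E)$. Let $M$ be an independent random matrix with $k$ rows such that $\Pr(Mx=0)\le2^{-k}$ for all $x\ne0$. Then*
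$$\mathbb E_M[k-\operatorname{Ent}(MZ\mid E)]\le\mathbb E\log(1+2^{k-\iota}),\qquad \mathbb E_M\operatorname{Ent}(Z\mid MZ,E)\le\mathbb E\log(1+2^{\iota-k}).$$

*Proof.* Given $(Z,E)$, the posterior probability of the value $MZ$ has average at most $2^{-\iota}+2^{-k}$ over $M$. Jensen's inequality gives
$$\mathbb E_M\operatorname{Ent}(MZ\mid E)\ge-\mathbb E\log(2^{-\iota}+2^{-k}).$$
Subtract this from $k$ for the first claim, and from $\operatorname{Ent}(Z\mid E)=\mathbb E\iota$ for the second. ∎

**Lemma B.2.** *Let $\nu,\nu'$ be laws on $[-R,R]^d$, and let $a\le1$ be at least a positive constant. Suppose their laws of $z_a$ are within $\eta\le1$ in TV. Then their denoisers satisfy $\mathbb E_\nu\|m_t-m'_t\|^2=O(d\sqrt\eta)$ for all $t\le a$.*

*Proof.* Let $p,p'$ be the densities of $z_a$, and put $f=p-p'$. For each coordinate $i$, differentiating the Gaussian kernel gives
$$p\,m_{a,i}-p'm'_{a,i}=\partial_if+z_if/a.$$
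We have $\|f\|_1\le2\eta$ and $\|\partial_i^2f\|_1\le4/a$. Taylor's formula gives
$$\|\partial_if\|_1\le2\|f\|_1/u+u\|\partial_i^2f\|_1/2,$$
which is $O(\sqrt\eta)$ at $u=\sqrt\eta$. By Cauchy–Schwarz, $\|z_if\|_1=O(\sqrt\eta)$ as well.

At time $t\le a$, the signed measures $f$ and $pm_i-p'm'_i$ are the images of those at time $a$ under one Markov kernel. So their norms do not increase. Finally,
$$p\,|m_i-m_i'|\le|pm_i-p'm_i'|+R|f|\qquad\text{and}\qquad|m_i-m'_i|\le2R.$$
Integrate and sum over $i$. ∎

**Lemma B.3.** *Fix $C$. On polynomially bounded inputs, ReLU networks of polynomial width compute:*

*(a) exactly and in constant depth, ramps, Boolean gates and the product of a bit with a number;*

*(b) to within $d^{-C}$ and in constant depth, the product of two numbers;*

*(c) to within $d^{-C}$ and in depth $O(\log k)$, the function $\ln\sum_{i\le k}e^{y_i}$ for $2\le k\le\mathrm{poly}(d)$.*

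*Proof.* A ramp is a difference of two ReLUs. For $b\in\{0,1\}$ and $|y|\le B$,
$$by=[y-B(1-b)]_+-[-y-B(1-b)]_+,$$
which also gives Boolean gates.

The functions $y^2$ and $\ln(1+e^y)$ have bounded second derivatives. One hidden layer therefore interpolates them to any inverse polynomial accuracy. Part (b) follows by polarization. Part (c) follows by applying $\ln(e^y+e^{y'})=y+\ln(1+e^{y'-y})$ along a binary tree, where errors add over the levels. All weights can be taken to be rationals with polynomially many bits. ∎
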